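\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dsep}{\perp_d}
\newcommand{\dcon}{\not\perp_d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\pa}{pa}

\title{Which causal diagrams allow parallel trends?\\ A complete criterion for difference-in-differences studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences (DID) rests on the parallel trends assumption, and one would like to assess this assumption from a causal diagram. Renson, Dukes and Shahn gave two graphical conditions for rejecting it under linear faithfulness, and argued for a third. Their results leave open whether a diagram that escapes rejection actually allows parallel trends. Here we give a necessary and sufficient condition, for any diagram and any number of periods. We require parallel trends to hold for every treatment mechanism based on a given set $S$ of variables, such as the parents of treatment. When $S$ contains no outcome, a linearly faithful model with this property exists if and only if all the outcomes have the same d-separation relations with the members of $S$. With two periods, $4|S|$ d-separation checks decide the question. We also give the exact condition when outcomes directly affect treatment, and extend the criterion to a class of measured covariates that includes all common causes of the outcomes. The criterion rejects some diagrams that meet all three earlier conditions. When $S$ is the set of parents of treatment, it also admits some diagrams that were previously rejected, including diagrams that no linear model can realize. We illustrate the results with Medicaid expansion.
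\end{abstract}

\section{Introduction}

Difference-in-differences (DID) identifies treatment effects despite unmeasured confounding, provided that mean untreated outcomes would have changed equally in the treated and untreated groups. This parallel trends assumption concerns outcomes that are never observed, so its defense must draw on subject matter knowledge. Such knowledge is often recorded in a causal diagram.

A diagram cannot establish parallel trends in the presence of confounding, because the assumption depends on the scale of the outcome. It can, however, refute it. \citet{renson} made this point for two periods without covariates, using linear faithfulness: d-connected variables are correlated. They proposed three conditions that a diagram should meet:
\begin{enumerate}
\item the pre-treatment outcome does not directly affect treatment, if there is unmeasured confounding;
\item a subset of a common sufficient adjustment set that is sufficient for one outcome is also sufficient for the other;
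\item the pre-treatment outcome does not directly affect the post-treatment outcome.
\end{enumerate}
They derived Conditions 1 and 2 as necessary conditions, and supported Condition 3 by an argument in partially linear models. An investigator whose diagram meets all three still does not know whether some further argument would refute parallel trends.

In this paper we determine exactly which diagrams can be refuted. Our main result (Theorem \ref{thm:main}) says that the outcomes must be indistinguishable by d-separation statements involving the variables on which treatment is selected, and that nothing else is needed. Necessity is short. The main work is the converse, for which we construct, on every diagram that passes the test, a model satisfying both parallel trends and linear faithfulness. The construction has to be nonlinear, and faithfulness has to hold for every conditioning set, including those that contain unmeasured variables or the treatment.

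Section 2 reviews related work, and Section 3 sets out definitions. Section 4 gives the criterion and compares it with the three conditions above. Section 5 applies it to Medicaid expansion, and Section 6 discusses limitations. Longer proofs are in the appendices.

\section{Previous literature}

The closest work is \citet{renson}, from whom we take the question and the faithfulness assumption. Their analysis and ours both use a theorem of \citet{ghanem}: parallel trends holds for all selection mechanisms based on given variables exactly when the untreated trend is mean independent of those variables. That theorem characterizes distributions. We characterize the diagrams that have such a distribution among their faithful models. Earlier graphical analyses considered particular diagrams \citep{weber} or linear models \citep{kim,zhang}.

More recent work uses diagrams to justify conditional parallel trends. \citet{rodrigues} encode equal confounding effects by omitting arrows into a node for the change in outcome, and then apply the backdoor criterion. \citet{knaus} and \citet{dukes} also read parallel trends from graphs containing differenced outcomes. These approaches start from a scale-dependent restriction and derive parallel trends from it. Our question is whether any choice of structural equations can deliver parallel trends without contradicting the original diagram.

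Several of our tools come from the study of graphs with hidden variables. We use inducing paths \citep{verma}, and our basis for regression functions in Appendix \ref{app:linear} is modeled on the Gaussian parameterization of ancestral graphs by \citet{rs}. Our criterion resembles Markov equivalence of such graphs, which is known to be decidable in polynomial time \citep{ali,hu}. Markov equivalence concerns conditional independence only, and does not supply a model in which two regression functions coincide. To build one we use the one-time pad \citep{shannon}. \citet{evans} used related modular sums to create dependence between nonadjacent variables.

\section{Methods}

\subsection{Difference-in-differences}

Let $A$ be a binary treatment, given at a single date between periods $0$ and $T$, where $T\ge1$. Since only untreated potential outcomes matter here, we write $Y_t$ for $Y_t^0$ and call $Y_0,\dots,Y_T$ the \emph{outcomes}. Let $X$ be a possibly empty set of measured covariates, containing no outcome.

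\begin{definition}[Parallel trends]\label{def:pt}
$\E(Y_t-Y_0\mid A,X)=\E(Y_t-Y_0\mid X)$ a.s., for $t=1,\dots,T$.
\end{definition}

The setting of \citet{renson} has $T=1$ and $X=\emptyset$.

\subsection{Causal diagrams}

Let $G$ be the single world intervention graph for the intervention that withholds treatment \citep{swig}, with its fixed node deleted. Thus $G$ is a finite directed acyclic graph in which $A$ has no children. We place no other restriction on it. We write $V$ for the nodes other than $A$, $\pa(v)$ for the parents of $v$, and $\an(B)$ for the ancestors of a set $B$, including $B$ itself. The symbols $\dsep$ and $\dcon$ denote d-separation and d-connection.

A \emph{model} on $G$ makes each variable a measurable function of its parents and its own error, with mutually independent errors. Variables in $V$ are real-valued with finite variance. In every model, d-separation implies conditional independence.

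\subsection{Linear faithfulness}

\begin{definition}[Linear faithfulness]
A model is linearly faithful if, for all distinct nodes $i,j$ and all sets $B$ of other nodes, $\Cov(i,j\mid B)=0$ a.s.\ implies $i\dsep j\mid B$.
\end{definition}

This is Assumption 1 of \citet{renson}. We use the known fact that every directed acyclic graph has a linearly faithful linear model with independent nondegenerate Gaussian errors \citep[Chapter 3]{sgs}.

\subsection{Selection sets and robust parallel trends}

A \emph{selection set} is a set $S$, with $X\subseteq S\subseteq V$, of variables on which treatment decisions might be based. We require that $A\dsep Y_t\mid S$ for each outcome outside $S$, and that each outcome in $S$ be a parent of $A$. The natural choice $S=\pa(A)\cup X$ always qualifies.

\begin{definition}[Robust parallel trends and compatibility]
Parallel trends is \emph{robust to selection on $S$} if
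\begin{equation}\label{eq:robust}
\E(Y_t-Y_0\mid S)=\E(Y_t-Y_0\mid X)\quad\text{a.s.},\qquad t=1,\dots,T.
\end{equation}
We call $(G,S,X)$ \emph{compatible} if some linearly faithful model on $G$ satisfies \eqref{eq:robust}.
\end{definition}

Equation \eqref{eq:robust} implies Definition \ref{def:pt} by iterated expectation. It is equivalent to parallel trends holding whenever treatment is reassigned with an arbitrary propensity $\pi(S)\in(0,1)$ \citep[Theorem 3.1, for $X=\emptyset$]{ghanem}. Indeed, let $d$ be the left side of \eqref{eq:robust} minus the right side. Parallel trends under $\pi$ says that $\E\{\pi(S)d\mid X\}=0$, and the choice $\pi=1/2+\operatorname{sign}(d)/4$ forces $d=0$.

For $X=\emptyset$, \citet{renson} call \eqref{eq:robust} additive homogeneous confounding, and they apply it to every common sufficient set. When no outcome is a parent of $A$, this corresponds to letting $S$ contain all nodes of $V$ other than the outcomes. Our results cover that choice as well as $S=\pa(A)$.

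\subsection{Regular covariates}

Suppose that $S$ contains no outcome. For $z\in S\setminus X$ define
\[
D_t=\an(X\cup\{Y_t\}),\qquad
K_t(z)=\{S\cap\an(X\cup\{z,Y_t\})\}\setminus\{z\},\qquad
K_t^\circ(z)=\{S\cap\an(\{z,Y_t\})\}\setminus\{z\}.
\]

\begin{definition}[Regular covariates]
$X$ is \emph{regular} if, for every $t$ and every $z\in S\setminus D_t$,
\[
z\dcon Y_t\mid K_t(z)\quad\text{implies}\quad z\dcon Y_t\mid K_t^\circ(z).
\]
\end{definition}

The empty set is regular. Regularity can fail only if adjustment for $X$ opens a collider path between an outcome and a selection variable that causes neither that outcome nor $X$. Appendix \ref{app:walks} proves the following sufficient conditions.

\begin{lemma}\label{lem:regular}
$X$ is regular in each of these cases:
\begin{enumerate}
\item[(i)] every member of $S\cap\an(X)$ that has a parent outside $S$ is an ancestor of every outcome;
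\item[(ii)] $T=1$, $Y_1$ has no children, and $S=V\setminus\{Y_0,Y_1\}$.
\end{enumerate}
\end{lemma}

Case (i) covers covariates without parents, and covariates that cause all the outcomes, directly or indirectly. Case (ii) allows arbitrary covariates, including those affected by $Y_0$.

\section{Results}

We first explain why robustness is needed for a diagram to be informative. We then state the criterion, and use it to revisit Conditions 1--3 in turn.

\subsection{Preliminaries: parallel trends for a single mechanism}

\begin{proposition}\label{prop:plain}
Let $X=\emptyset$. Some linearly faithful model on $G$ satisfies Definition \ref{def:pt} if and only if $A$ is marginally d-connected to all of the outcomes or to none.
\end{proposition}

\begin{proof}
Since $A$ is binary, Definition \ref{def:pt} says that the numbers $\Cov(A,Y_t)$ are all equal. This gives necessity. Conversely, take any linearly faithful model on $G$. One is obtained by applying Lemma \ref{lem:treat} of Appendix \ref{app:finish} to a faithful Gaussian model on $V$. Either all these covariances are zero, or none is. In the latter case, divide each $Y_t$ by $\Cov(A,Y_t)$. Rescaling a variable preserves linear faithfulness.
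\end{proof}

Hence Conditions 1 and 2 do not follow from Definition \ref{def:pt} and faithfulness alone. They need parallel trends to hold for all propensities, which is the property used in Appendix A of \citet{renson}. We work with \eqref{eq:robust} from now on.

\subsection{A complete criterion}

\begin{theorem}\label{thm:main}
Let $S$ be a selection set containing no outcome. Consider the following statements.
\begin{enumerate}
\item[(a)] $(G,S,X)$ is compatible.
\item[(b)] Whenever $X\subseteq K\subseteq S$ and $z\in S\setminus K$, the set $K$ d-separates $z$ from all of the outcomes or from none.
\item[(c)] For each $z\in S\setminus X$ and each $t$, the set $K_t(z)$ d-separates $z$ from all of the outcomes or from none.
\end{enumerate}
For any $X$, (a) implies (b), and (b) is equivalent to (c). If $X$ is regular, and in particular if $X=\emptyset$, all three are equivalent, and the model in (a) can be chosen with $1/2\le\Pr\{A=1\mid\pa(A)\}\le3/4$.
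\end{theorem}

Statement (c) takes at most $(T+1)^2|S|$ d-separation checks.

To see that (a) implies (b), note that \eqref{eq:robust} makes $\E(Y_t-Y_s\mid S)$ a function of $X$. Since $X\subseteq K$ and $K\cup\{z\}\subseteq S$,
\begin{equation}\label{eq:cov}
\Cov(z,Y_t\mid K)=\Cov(z,Y_s\mid K)\quad\text{a.s.}
\end{equation}
If $z\dsep Y_s\mid K$, both sides vanish, and faithfulness gives $z\dsep Y_t\mid K$. The equivalence of (b) and (c) is proved in Appendix \ref{app:linear}, and the implication from (b) to (a) in Appendices \ref{app:relay}--\ref{app:main}. The latter cannot be proved within linear models.

\begin{example}[Linear models are not enough]\label{ex:linear}
Let $U$ and $U'$ each point to $L$ and to $A$, let $L$ point to $Y_0$ and $Y_1$, and let $U'\to Y_0$. Take $S=\{U,U'\}$ and $X=\emptyset$. No subset of $S$ separates a member of $S$ from either outcome, so the diagram is compatible. Now suppose that
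\[
L=aU+a'U'+\varepsilon_L,\qquad Y_0=b_0L+cU'+\varepsilon_0,\qquad Y_1=b_1L+\varepsilon_1.
\]
Faithfulness requires $a\ne0$ and $c\ne0$. But \eqref{eq:robust} requires $ab_0=ab_1$ and $a'b_0+c=a'b_1$, which is then impossible.
\end{example}

Our construction starts from a faithful Gaussian model. Under (b), the regressions of the outcomes on $S$ lie in a common vector space, up to functions of $X$. We then let the variables carry extra information along the existing arrows, so that each outcome can attain every regression in that space. Finally, we show that these regressions can be made equal without cancelling any association that faithfulness requires.

\subsection{Condition 1: An arrow from an outcome to $A$}

Theorem \ref{thm:main} leaves out the case in which $S$ contains an outcome. That case has a simple answer, with no restriction on $X$.

\begin{proposition}\label{prop:lag}
Let $S$ be a selection set containing $Y_r$. Then $(G,S,X)$ is compatible if and only if $S$ contains no other outcome and, for every $t\ne r$,
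\[
Y_t\dcon Y_r\mid X\qquad\text{and}\qquad z\dsep Y_t\mid X\cup\{Y_r\}\ \text{ for all }z\in S\setminus(X\cup\{Y_r\}).
\]
\end{proposition}

\begin{proof}
Suppose that a linearly faithful model satisfies \eqref{eq:robust}. Then $\E(Y_t\mid S)=Y_r+k_t(X)$ for some function $k_t$. If $Y_t\in S$ with $t\neq r$, this gives $\Cov(Y_t,A\mid X,Y_r)=0$, although $Y_t\to A$. So $Y_t\notin S$. Next, $\Cov(z,Y_t\mid X,Y_r)=0$, which gives the stated separations. If $Y_t\dsep Y_r\mid X$, then $\Var(Y_r\mid X)=\Cov(Y_t,Y_r\mid X)=0$. Hence $\Cov(Y_r,A\mid X)=0$, although $Y_r\to A$.

Conversely, take a faithful linear Gaussian model on $V$. By the separations, $\E(Y_t\mid S)$ is $\beta_tY_r$ plus a function of $X$. By the connection, $\beta_t\ne0$. Divide $Y_t$ by $\beta_t$, and add the treatment by Lemma \ref{lem:treat}.
\end{proof}

The separation requirement is essentially Condition 1 of \citet{renson}. The proposition adds the remaining requirements and the converse.

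\subsection{Condition 2: Common sufficient sets}

Call $M$ sufficient for $Y_t$ if $A\dsep Y_t\mid M$. Let $X=\emptyset$, and let $S$ contain no outcome. Equation \eqref{eq:cov} also holds with $A$ in place of $z$, so compatibility implies that the outcomes have the same sufficient subsets of $S$. This is Condition 2 within $S$.

In one case that condition is complete. If $S=\pa(A)$ and every member of $S$ is an ancestor of every outcome, then $K_t(z)=S\setminus\{z\}$. This set is sufficient for $Y_t$ exactly when it separates $z$ from $Y_t$, so Condition 2 gives (c). In general, however, the criterion is stronger.

\begin{example}[Conditions 1--3 hold, but the diagram is incompatible]\label{ex:reject}
Let $U$ point to $A$, $Y_0$ and $Y_1$. Let $C$ and $F$ each point to $A$ and $Y_1$, and let $Y_0\to C\leftarrow F$. Take $S=\pa(A)=\{U,C,F\}$. There is no arrow from $Y_0$ to $A$ or to $Y_1$. The only subset of $S$ sufficient for $Y_1$ is $S$. The same is true for $Y_0$: both $U$ and $C$ are needed, and conditioning on $C$ opens $Y_0\to C\leftarrow F\to A$. Yet $F$ is marginally d-separated from $Y_0$ and not from $Y_1$, so (b) fails.
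\end{example}

On the other hand, sufficient sets that reach outside $S$ need not agree.

\begin{example}[Different minimal sufficient sets in a compatible diagram]\label{ex:accept}
In Figure 4 of \citet{renson}, which they reject, the directed edges are given by
\begin{align*}
\pa(Y_0)&=\{U_1,U_2,U_3\}, & \pa(U_4)&=\{U_1,U_2,U_3,Y_0\},\\
\pa(A)&=\{U_1,U_3,U_4\}, & \pa(Y_1)&=\{U_1,U_2,U_4\}.
\end{align*}
The undirected edges among the $U$'s do not affect what follows. Take $S=\pa(A)$. Each member of $S$ is adjacent to each outcome, except for the pair $U_3,Y_1$. Given any subset of $\{U_1,U_4\}$, one of the paths $U_3\to U_4\to Y_1$ and $U_3\to U_4\leftarrow U_2\to Y_1$ is open. So (b) holds, and some linearly faithful model has parallel trends for every treatment mechanism that the diagram permits.

If $U_2$ is added to $S$, then (b) fails, because $\{U_1,U_2,U_4\}$ separates $U_3$ from $Y_1$ only. The rejection of this diagram therefore depends on asking for robustness to selection on a variable that is not a parent of treatment.
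\end{example}

\subsection{Condition 3: An arrow from $Y_0$ to $Y_1$}

\begin{corollary}\label{cor:arrow}
Let $T=1$ and $X=\emptyset$, let $S\supseteq\pa(A)$ contain no outcome, and let $Y_1$ have no children. Form $G^+$ by adding $Y_0\to Y_1$ to $G$. Then $(G^+,S,\emptyset)$ is compatible if and only if, in $G$,
\[
z\dsep Y_0\mid K\quad\text{implies}\quad z\dsep Y_1\mid K\qquad\text{for all }K\subseteq S,\ z\in S\setminus K.
\]
In particular, adding the arrow to a compatible diagram leaves it compatible.
\end{corollary}

\begin{proof}
No path that is open given $K\subseteq S$ has $Y_1$ in its interior. So the connections of $z$ to $Y_0$ are the same in both graphs. Also, $z$ is d-connected to $Y_1$ in $G^+$ exactly when it is d-connected to $Y_0$ or $Y_1$ in $G$. Apply Theorem \ref{thm:main}.
\end{proof}

Thus Condition 3 cannot be deduced from linear faithfulness on any such compatible diagram. One may still find the required balance of effects implausible, as \citet{renson} do, but that is an additional judgment.

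\subsection{Covariates that are not regular}

The regularity assumption cannot simply be removed from Theorem \ref{thm:main}.

\begin{example}\label{ex:irregular}
Write $u\leftrightarrow v$ for a separate parentless node outside $S$ whose children are $u$ and $v$. Consider
\[
Y_0\leftrightarrow z\leftrightarrow x\leftrightarrow c\leftrightarrow Y_1,\qquad Y_0\leftrightarrow c,\qquad c\to z,
\]
with $S=\pa(A)=\{z,x,c\}$ and $X=\{x\}$. Given any subset of $S$, $c$ is connected to both outcomes and $z$ is connected to $Y_0$. Further, $z$ is connected to $Y_1$ given $\{x\}$ by $z\leftarrow c\leftrightarrow Y_1$, and given $\{x,c\}$ by $z\leftrightarrow x\leftrightarrow c\leftrightarrow Y_1$. So (b) holds. However, $x$ is independent of $(Y_0,Y_1)$, so \eqref{eq:robust} implies the same equation with $X=\emptyset$. No faithful model satisfies that equation, because $z\dsep Y_1\mid c$ while $z\dcon Y_0\mid c$.
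\end{example}

\subsection{Summary of conditions}

To assess a diagram, first choose $S$. If it contains an outcome, Proposition \ref{prop:lag} decides compatibility. Otherwise, check statement (c) of Theorem \ref{thm:main}. If (c) fails, robust parallel trends is refuted under linear faithfulness. If (c) holds and $X$ is regular, no argument from the diagram and linear faithfulness alone can refute it. Without covariates, this settles every diagram.

\section{Compatibility of parallel trends for Medicaid expansion}

We return to the example of \citet{renson}, in which $A$ indicates that a state expanded Medicaid in 2014, and $Y_0$ and $Y_1$ are its uninsurance rates in 2013 and 2014 without expansion. The diagrams below are illustrations, not empirical claims. Suppose that political lean $U$ affects $A$ and both outcomes, and that labor market conditions $L$ affect both outcomes. We take $S=\pa(A)$ throughout.

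If legislators responded directly to the 2013 rate, we would add $Y_0\to A$. Proposition \ref{prop:lag} then refutes robust parallel trends, because $U\to Y_1$.

Suppose instead that uninsurance matters only through financial strain on hospitals, $C$, so that $Y_0\to C\to A$. Now $S=\{U,C\}$. The variable $U$ is adjacent to both outcomes, while $C$ is adjacent to $Y_0$ and is always connected to $Y_1$ by $C\leftarrow Y_0\leftarrow L\to Y_1$. This diagram is compatible.

Finally, add a budget shock $F$, occurring after $Y_0$ is measured, that affects $C$, $A$ and $Y_1$. It is marginally separated from $Y_0$ but not from $Y_1$, so robust parallel trends without covariates is refuted. If $F$ is measured, then $X=\{F\}$ is regular by Lemma \ref{lem:regular}, and the connections just listed show that adjusting for it restores compatibility.

\section{Discussion}

We have characterized the diagrams on which robust parallel trends can coexist with linear faithfulness. The answer depends only on how the outcomes are separated from the selection variables. As Example \ref{ex:accept} shows, it can change with the selection set, so investigators should report which set they have in mind.

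The result has limitations. Compatibility means that a suitable model exists; it is not evidence that the true model is one of them. The models we construct use the full freedom of nonparametric structural equations. In particular, one real variable may encode several pieces of information, and the joint distribution need not have a density. Additional restrictions may refute more diagrams, as linearity does in Example \ref{ex:linear}. For covariates that are not regular, our criterion remains necessary, but we do not have a complete replacement. Finally, we have considered a single treatment date, and staggered adoption would require selection sets that change over time.

\begin{appendices}

\section{Inducing walks and proof of Lemma \ref{lem:regular}}\label{app:walks}

Except in Lemma \ref{lem:treat}, which does not involve $S$, we assume in the appendices that $S$ contains no outcome.

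A \emph{walk} is a sequence of adjacent nodes in which repetition is allowed. Each position in the sequence is a \emph{visit}. An interior visit is a \emph{collider} if both neighboring edges point into it, and a \emph{noncollider} otherwise. We use two standard facts about distinct nodes $i,j\notin B$.
\begin{enumerate}
\item[(F1)] $i\dcon j\mid B$ if and only if some walk between them is \emph{open}: its colliders are in $B$ and its noncolliders are outside $B$ \citep{shachter}. Every node of an open walk lies in $\an(B\cup\{i,j\})$.
\item[(F2)] $i\dcon j\mid B$ if some walk between them has its colliders in $\an(B\cup\{i,j\})$ and its noncolliders outside $B$. Indeed, deleting the colliders leaves a walk avoiding $B$ in the moral graph of that ancestral set, and the criterion of \citet{lauritzen} applies.
\end{enumerate}
Define
\[
N_t=\{z\in S\setminus X: z\dcon Y_t\mid K_t(z)\}.
\]

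\begin{lemma}[Inducing walks]\label{lem:walk}
If $z\in N_t$, there is a walk from $z$ to $Y_t$ whose colliders lie in $K_t(z)$ and whose noncolliders lie outside $S$. If $z\notin D_t$, its first edge points into $z$. If $z\notin D_t$ and $X$ is regular, the walk can be chosen with all its colliders in $K_t^\circ(z)$.
\end{lemma}

\begin{proof}
Take an open walk given $K_t(z)$, and start it at its last visit to $z$. All its nodes lie in $\an(X\cup\{z,Y_t\})$. So an interior visit in $S$ is in $K_t(z)$, and is a collider. If the first edge points away from $z$, then $z$ is a proper ancestor of $Y_t$ or of the first collider. By acyclicity that collider is not an ancestor of $z$, so it lies in $D_t$. Either way, $z\in D_t$. For the last claim, regularity lets us repeat the argument with $K_t^\circ(z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $z\in N_t\setminus D_t$, and take a walk as in the first two claims of Lemma \ref{lem:walk}.

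In case (i), the visit following a collider is a parent of that collider and lies outside $S$. So any collider in $\an(X)$ is an ancestor of $Y_t$. The walk is therefore open given $K_t^\circ(z)$.

In case (ii), $Y_0$ is the only node outside $S$ that can have children. The second visit is a parent of $z$ outside $S$, so $Y_0\to z$. This settles $t=0$. If $t=1$, the next-to-last visit is likewise $Y_0$, and $z\leftarrow Y_0\to Y_1$ is open given $K_1^\circ(z)$.
\end{proof}

\section{A Gaussian model and the equivalence of (b) and (c)}\label{app:linear}

Take a faithful linear Gaussian model on $V$, and rescale its variables so that the errors have unit variance. Call its coefficients $\lambda_{uv}$. For $\rho\in\R$ let
\begin{equation}\label{eq:base}
W_v=\rho\sum_{u\in\pa(v)}\lambda_{uv}W_u+e_v,\qquad e_v\text{ independent }N(0,1).
\end{equation}
Conditional covariances given any $W_B$ are rational functions of $\rho$ without real poles. Since the model is faithful at $\rho=1$, it is faithful for all but finitely many $\rho$. At $\rho=0$ we have $W=e$. Below, $\rho$ is nonzero and sufficiently small, unless we explicitly evaluate at zero.

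For a linear combination $\phi$ of the errors, let $r(\phi)\in\R^{S\setminus X}$ be the coefficients of $W_{S\setminus X}$ in $\E(\phi\mid W_S)$. A \emph{test} is a pair $(w,K)$ with $X\subseteq K\subseteq S$ and $w\in S\setminus K$. A vector $\beta\in\R^{S\setminus X}$ \emph{passes} the test if $\Cov(\beta'W_{S\setminus X},W_w\mid W_K)=0$. Thus $r(\phi)$ passes exactly when $\Cov(\phi,W_w\mid W_K)=0$.

For $z\in S\setminus X$ put
\[
\sigma_{tz}=\begin{cases}W_z,& z\in D_t\quad\text{(\emph{value type})},\\ e_z,& z\notin D_t\quad\text{(\emph{error type})}.\end{cases}
\]
At $\rho=0$ the vectors $r(\sigma_{tz})$, $z\in S\setminus X$, form the standard basis. For small $\rho$ they therefore still form a basis, and $r(\sigma_{tz})$ fails every test of the form $(z,K)$.

\begin{lemma}[Regression spaces]\label{lem:space}
For each $t$, the following subspaces coincide:
\begin{itemize}
\item $L_t$, the span of $\{r(\sigma_{tz}):z\in N_t\}$;
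\item $M_t$, the vectors passing every test $(w,K)$ with $w\dsep Y_t\mid K$;
\item $M_t^*$, the vectors passing the tests $(z,K_t(z))$ for $z\in S\setminus(X\cup N_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly $M_t\subseteq M_t^*$.

To show $L_t\subseteq M_t$, let $z\in N_t$ and suppose that $r(\sigma_{tz})$ fails $(w,K)$. We must show that $w\dcon Y_t\mid K$. Let $\pi$ be a walk from Lemma \ref{lem:walk}.

In the value case, $z\notin K$, and either $w=z$ or there is an open walk from $w$ to $z$ given $K$. Append $\pi$. The noncolliders of the resulting walk are outside $K$. Both $z$ and the colliders of $\pi$ lie in $D_t\subseteq\an(K\cup\{Y_t\})$. So (F2) applies.

In the error case, add $e_z$ to the graph as a parentless node with the single child $z$. There is an open walk from $w$ to $e_z$ given $K$, which we stop at its first visit to $e_z$. The preceding visit, to $z$, is the start of the walk, or a collider, or the origin of a directed stretch leading back to a collider or to $w$. Hence $z\in\an(K\cup\{w\})$. Replace the last edge $z\leftarrow e_z$ by $\pi$, which also begins with an arrow into $z$. The status of that visit is unchanged, and the colliders of $\pi$ lie in $\an(K\cup\{w,Y_t\})$. Again (F2) applies.

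To show $M_t^*\subseteq L_t$, expand a vector of $M_t^*$ in the basis, and subtract the terms indexed by $N_t$. The remainder is still in $M_t^*$, and equals $r(\phi)$ for some $\phi=\sum_{z\notin N_t}a_z\sigma_{tz}$. Errors of nodes outside $D_t$ are independent of $W_{D_t}$. So for a value-type $z\notin N_t$, where $K_t(z)=(S\cap D_t)\setminus\{z\}$,
\[
0=\Cov(\phi,W_z\mid W_{K_t(z)})=a_z\Var(W_z\mid W_{K_t(z)}).
\]
Thus only error-type terms remain. If any coefficient is nonzero, let $z$ be the first such index in a topological order. Each node of $K_t(z)$ is in $D_t$ or is a proper ancestor of $z$. So $\phi$ is independent of $W_{K_t(z)}$, and
\[
0=\Cov(\phi,W_z\mid W_{K_t(z)})=\Cov(\phi,W_z)=a_z,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof that (b) and (c) are equivalent]
Statement (c) is a special case of (b). If (c) holds, then $r(W_{Y_s})\in M_t^*=M_t$ for all $s,t$. So for any test with $w\dsep Y_t\mid K$, we have $\Cov(W_{Y_s},W_w\mid W_K)=0$. Faithfulness of \eqref{eq:base} gives $w\dsep Y_s\mid K$.
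\end{proof}

We record one further consequence of (b). The spaces $M_t$ are then all equal. If $z\in N_t$, the vector $r(\sigma_{tz})\in M_t$ fails every test $(z,K)$. So no such $K$ separates $z$ from $Y_t$, or by (b) from any outcome. Hence the sets $N_t$ all equal one set $N$.

Let $R_t$ be the matrix with columns $r(\sigma_{tz})$, $z\in N$. These matrices have full column rank and a common column space, which contains every $r(W_{Y_t})$. So there are unique invertible matrices $Q_t$ and unique vectors $\mu_t$ with
\begin{equation}\label{eq:basis}
R_tQ_t=R_0,\qquad R_t\mu_t=r(W_{Y_t}).
\end{equation}
Multiplying by $(R_t'R_t)^{-1}R_t'$ shows that both are rational in $\rho$ and finite at zero, and that $Q_t\to I$ as $\rho\to0$.

\section{Relaying information to the outcomes}\label{app:relay}

We now enlarge each $W_v$ to a \emph{state} $Z_v$, a finite tuple of real numbers and infinite binary sequences. A \emph{state model} makes each $Z_v$ a measurable function of its parents' states and its own independent error. Let $J=\{(t,z):z\in N_t\}$. For distinct $j,k\in J$, let $\chi_{jk}=1$ if both are of error type and have the same node $z$, and let $\chi_{jk}=0$ otherwise.

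\begin{lemma}[Relays]\label{lem:relay}
Let $X$ be regular and $0<\delta<(T+1)^{-1/2}$. There is a state model on $V$ in which $Z_v$ includes $W_v$ and \eqref{eq:base} holds, together with real functions $\tau_{tz}$ of $Z_{Y_t}$, for $(t,z)\in J$, with these properties.
\begin{enumerate}
\item[(i)] $\E(W_{Y_t}\mid Z_S)=\E(W_{Y_t}\mid W_S)$, and $\E(\tau_j\mid Z_S)-\E(\sigma_j\mid W_S)$ is a function of $Z_X$.
\item[(ii)] For every $B\subseteq V$, the law of $(W,\tau)$ given $Z_B$ is Gaussian with a nonrandom covariance matrix.
\item[(iii)] For every $B\subseteq V$ there are constants $\gamma_j$, not depending on $\rho$ or $\delta$, such that as $\delta\to0$,
\begin{align*}
\Cov(W_u,W_v\mid Z_B)&\to\Cov(W_u,W_v\mid W_B),\\
\Cov(\tau_j,W_v\mid Z_B)&\to\gamma_j\Cov(\sigma_j,W_v\mid W_B),\\
\Cov(\tau_j,\tau_k\mid Z_B)&\to\gamma_j\gamma_k\{\Cov(\sigma_j,\sigma_k\mid W_B)-\chi_{jk}\}\qquad(j\ne k).
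\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j=(t,z)$ we build a relay on a fixed walk from Lemma \ref{lem:walk}. Different relays use independent randomness. Different visits to one node use separate coordinates of its state. To \emph{copy} a coordinate along a directed path is to store it at each node of the path.

\medskip\noindent\emph{Value type.}
Give a real coordinate to each visit after the initial visit to $z$. Give one to the initial visit too if the first edge points into $z$. Each coordinate is a fresh $N(0,1)$ noise plus the coordinates of the neighboring visits that point into it. The first visit that has a coordinate also adds $\delta W_z$. This is allowed, since that visit is at $z$ or a child of $z$.

Call a visit \emph{marked} if it is a collider, or if it is the initial visit and has a coordinate. Let $m_1,\dots,m_q$ be the marked coordinates in order, and let $\omega$ be the final coordinate, at $Y_t$. Marked visits lie in $S\cap D_t$, and the other coordinates lie outside $S$.

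If $q=0$, the walk is directed, and $\omega$ is $\delta W_z$ plus noise. Put $\tau_j=\omega/\delta$.

If $q\ge1$, then $m_1=\delta W_z+\xi_1$ and $m_i=\xi_i$ for $i>1$, where the $\xi_i$ and $\omega$ are sums of relay noises. In the sequence $\xi_1,\dots,\xi_q,\omega$, consecutive terms share exactly one noise, and other pairs share none. Each term also has a variance of at least one, and each $\xi_i$ has a noise of its own. Write $\E(\omega\mid\xi)=\sum_ib_i\xi_i$. With $b_0=0$, the normal equations give
\[
b_{i-1}+b_i\Var(\xi_i)+b_{i+1}=0\qquad(1\le i<q).
\]
If $b_1=0$, all the $b_i$ would vanish, contradicting $\Cov(\omega,\xi_q)=1$. So $b_1\ne0$. Let $I$ index the marked visits at ancestors of $Y_t$. Copy $m_i$ to $Y_t$ for $i\in I$, and to a member of $X$ for $i\notin I$. Put
\[
\tau_j=\Big(\sum_{i\in I}b_im_i-\omega\Big)\Big/(b_1\delta).
\]
Then
\begin{equation}\label{eq:value}
\E(\tau_j\mid W,\xi)=W_z-\sum_{i\notin I}b_im_i/(b_1\delta),
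\end{equation}
and the last sum is a function of $Z_X$.

\medskip\noindent\emph{Error type.}
Use a walk that begins with an arrow into $z$ and has its colliders in $K_t^\circ(z)$. Its $q\ge0$ colliders cut it into sections numbered $0,\dots,q$. Each section has a unique source, a visit from which the arrows of that section lead away. The source is neither a collider nor the initial visit.

The source of section $i$ draws an infinite sequence $\zeta_i$ of independent fair bits. This is stored at all visits of the section except colliders and the initial visit. These visits are all outside $S$. Collider $i$ stores only $c_i=\zeta_{i-1}\oplus\zeta_i$, where $\oplus$ is coordinatewise addition modulo 2.

Let $I$ index the colliders at ancestors of $Y_t$, and copy these $c_i$ to $Y_t$. Every other collider is at a proper ancestor of $z$; copy its $c_i$ to a parent of $z$. Now
\[
\kappa=\zeta_0\oplus\bigoplus_{i\notin I}c_i=\zeta_q\oplus\bigoplus_{i\in I}c_i
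\]
is a function of the states of the parents of $z$, and also a function of $Z_{Y_t}$. We do not store it at $z$. Since $\zeta_0,c_1,\dots,c_q$ are independent and uniform, $\kappa$ is uniform and independent of $(c_1,\dots,c_q)$.

Read $\kappa$ as the binary expansion of a number in $(0,1)$, and apply the normal quantile function. This gives $g_j\sim N(0,1)$, which determines $\kappa$ almost surely. Put $\tau_j=g_j/\delta$. If $J_z$ is the set of error-type indices with node $z$, define the term $e_z$ in \eqref{eq:base} by
\[
e_z=\delta\sum_{j\in J_z}g_j+(1-|J_z|\delta^2)^{1/2}e_z^*,
\]
where $e_z^*\sim N(0,1)$ is drawn at $z$. The $e_v$ remain independent standard normal variables. Every coordinate is computed from parents' states and fresh randomness, so we have a state model.

\medskip\noindent\emph{A common representation.}
For a value relay, let $n_j$ be its vector of noises, listing first the one to which $\delta W_z$ is added. Let $u_j$ be the first unit vector, and put $g_j=n_j+\delta\sigma_ju_j$. Every coordinate of the relay is a fixed linear function of $g_j$. For an error relay, put $u_j=1$ and $n_j=g_j-\delta e_z$. In both cases,
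\[
g_j=n_j+\delta\sigma_ju_j,\qquad \tau_j=\ell_j'g_j/\delta,
\]
with $\ell_j$ not depending on $\rho$ or $\delta$. The $n_j$ and $e$ are jointly Gaussian and centered. Direct calculation shows that $(n_j)_{j\in J}$ is independent of $e$. The variance of $n_j$ is the identity for a value relay and $1-\delta^2$ for an error relay. Distinct $n_j,n_k$ are uncorrelated unless $\chi_{jk}=1$, in which case their covariance is $-\delta^2$.

\medskip\noindent\emph{Proof of (i).}
Apart from copies, $Z_S$ consists of $W_S$, the marked coordinates of the value relays, and the $c_i$ of the error relays. Since each relay starts in $S$, it generates the same $\sigma$-field as $W_S$, the $\xi_i$ and the $c_i$. The $c_i$ are jointly independent of all the Gaussian variables. The $\xi_i$ of a value relay are functions of its own noises, which are independent of $e$ and of the noises of all other relays. This proves the claim for $W_{Y_t}$. For an error relay, the claim follows from $\tau_j=e_z+n_j/\delta$. For a value relay it follows from \eqref{eq:value}, or directly if $q=0$.

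\medskip\noindent\emph{Proof of (ii).}
The coordinates of a value relay held in $B$ are equivalent to $P_jg_j$, for an orthogonal projection $P_j$ not depending on $\rho$ or $\delta$.

The coordinates of an error relay held in $B$ are linear forms in $\zeta_0,\dots,\zeta_q$ over the field with two elements. Linearly independent forms are independent random sequences. If $\kappa$ is outside the span of these forms, they are therefore independent of $\kappa$, and we put $P_j=0$. Otherwise, extend $\kappa$ to a basis of that span. The forms are then equivalent to $\kappa$ together with sequences independent of $\kappa$, and we put $P_j=1$.

The Gaussian variables depend on the bits of a relay only through its $\kappa$. Hence $Z_B$ is equivalent to $W_B$, the vectors $P_jg_j$, and further variables that are jointly independent of all the Gaussian ones. This proves (ii).

\medskip\noindent\emph{Proof of (iii).}
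Subtracting a function of $Z_B$ does not change conditional covariances. So we may replace $\tau_j$ by
\[
\tilde\tau_j=\tau_j-\ell_j'P_jg_j/\delta=\ell_j'(\mathrm{Id}-P_j)n_j/\delta+\gamma_j\sigma_j,\qquad \gamma_j=\ell_j'(\mathrm{Id}-P_j)u_j.
\]
For an error relay, $\gamma_j=1-P_j$. The covariances of the $n_j$ give
\[
\Cov(\tilde\tau_j,W_v)=\gamma_j\Cov(\sigma_j,W_v),\qquad
\Cov(\tilde\tau_j,\tilde\tau_k)=\gamma_j\gamma_k\{\Cov(\sigma_j,\sigma_k)-\chi_{jk}\}\quad(j\ne k).
\]
Let $\Lambda$ list the vectors $P_kg_k$ in orthonormal coordinates for the ranges of the $P_k$. Then $\Var(\Lambda)$ tends to the identity, and $\Cov(W,\Lambda)=O(\delta)$. Also $\Cov(\tilde\tau_j,P_kg_k)=O(\delta)$. For $k\ne j$, this holds because $\Cov(n_j,n_k)=O(\delta^2)$. For $k=j$, it holds because $\Var(n_j)$ is a multiple of the identity and $(\mathrm{Id}-P_j)P_j=0$. The three limits now follow from the Gaussian formula for covariance conditional on $(W_B,\Lambda)$.
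\end{proof}

\section{Adding the treatment and returning to real variables}\label{app:finish}

A \emph{score} for $v$ is a square-integrable real function $H_v$ of $Z_v$. Scores are \emph{faithful} if $\Cov(H_i,H_j\mid Z_B)$ is not almost surely zero whenever $i,j\notin B$ are distinct and $i\dcon j\mid B$.

\begin{lemma}[Adding the treatment]\label{lem:treat}
Consider a state model on $V$ with faithful scores. Suppose that, given any $Z_B$, the scores are jointly Gaussian with a nonrandom covariance matrix $\Sigma^B$, and that $\Sigma^B_{pp}>0$ for $p\in\pa(A)\setminus B$. Then there is a treatment mechanism with propensity in $[1/2,3/4]$ for which the scores, with $H_A=Z_A=A$, are faithful on $G$.
\end{lemma}

\begin{proof}
Let $B\subseteq V$ and $i\in V\setminus B$, with $i\dcon A\mid B$. The node before $A$ on an open walk is some $p\in\pa(A)\setminus B$, with $p=i$ or $p\dcon i\mid B$. So $\Sigma^B_{ip}\ne0$. By avoiding finitely many hyperplanes, we can therefore choose $L=\sum_{p\in\pa(A)}\alpha_pH_p$ with $\Cov(H_i,L\mid Z_B)\ne0$ for all such $(i,B)$.

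Assign treatment with probability $1/2+\epsilon\Phi(L)$, where $\Phi$ is the standard normal distribution function and $0<\epsilon\le1/4$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\Cov(H_i,A\mid Z_B)=\epsilon\Cov(H_i,L\mid Z_B)\,\E\{\Phi'(L)\mid Z_B\}.
\end{equation}
This is uniformly $O(\epsilon)$, and is almost surely nonzero if $i\dcon A\mid B$.

Statements not involving $A$ are unaffected, because $A$ has no children. It remains to consider $i\dcon j\mid B\cup\{A\}$. Since $A$ is binary, the law of total covariance gives
\[
\E\{\Cov(H_i,H_j\mid Z_B,A)\mid Z_B\}=\Sigma^B_{ij}-\frac{\Cov(H_i,A\mid Z_B)\Cov(H_j,A\mid Z_B)}{\Var(A\mid Z_B)}.
\]
The denominator is at least $3/16$. If $\Sigma^B_{ij}\ne0$, the right side is nonzero for small $\epsilon$. Otherwise $i\dsep j\mid B$, so an open walk given $B\cup\{A\}$ must visit $A$. Its first and last visits to $A$ show that $i\dcon A\mid B$ and $j\dcon A\mid B$. The right side is then nonzero by \eqref{eq:stein}.
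\end{proof}

\begin{lemma}[Real variables]\label{lem:real}
Suppose that a state model on $G$, with $Z_A=H_A=A$, has faithful scores, and that $\E(H_{Y_t}-H_{Y_0}\mid Z_S)$ is a function of $Z_X$ for each $t$. Then $(G,S,X)$ is compatible, with the same treatment probabilities.
\end{lemma}

\begin{proof}
Each state space is standard Borel, so it has a Borel injection $\iota_v$ into $(0,1)$ with a measurable inverse on its image. For $\eta>0$ and $v\in V$ put
\[
h_v^\pm=\eta\{\lfloor H_v/\eta\rfloor\pm1+\iota_v(Z_v)\}.
\]
Then $h_v^-<H_v<h_v^+$ and $|h_v^\pm-H_v|\le2\eta$. Either number determines $Z_v$, through the fractional part of $h_v^\pm/\eta$.

Give each non-outcome node in $V$ the value $h_v^+$. At an outcome, use fresh randomness to choose between $h_v^-$ and $h_v^+$, with probabilities that make the conditional mean $H_v$. Children can recover their parents' states, so this defines a real-valued model on $G$. The values at $S$ and $X$ generate the same $\sigma$-fields as $Z_S$ and $Z_X$. Hence \eqref{eq:robust} holds.

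For any set $B$ of nodes, the extra random choices made in $B$ are independent of all other values given $Z_B$. So covariances of other nodes given the values at $B$ equal those given $Z_B$. As $\eta\to0$, these converge in $L^1$ to the conditional covariances of the scores. Only finitely many must be nonzero, so the model is linearly faithful for small $\eta$.
\end{proof}

\section{Proof that (b) implies (a)}\label{app:main}

\begin{proof}
Assume (b), with $X$ regular. Take the state model of Lemma \ref{lem:relay}, and $Q_t$ and $\mu_t$ from \eqref{eq:basis}. Write $\tau_t=(\tau_{tz})_{z\in N}$ and $O_t=W_{Y_t}-\mu_t'\tau_t$. For $\theta\in\R^{T+1}$ and $a\in\R^N$, define the scores
\[
H_{Y_t}=\theta_tO_t+(Q_ta)'\tau_t,\qquad H_v=W_v\quad\text{for all other }v\in V.
\]
By Lemma \ref{lem:relay}(i) and \eqref{eq:basis},
\begin{equation}\label{eq:common}
\E(H_{Y_t}\mid Z_S)=(R_0a)'W_{S\setminus X}+\text{a function of }Z_X.
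\end{equation}
The first term does not depend on $t$. It remains to make the scores faithful.

Fix $B\subseteq V$ and distinct $i,j\in V\setminus B$ with $i\dcon j\mid B$. Write $\langle\cdot,\cdot\rangle$ for the limit of $\Cov(\cdot,\cdot\mid Z_B)$ as $\delta\to0$. By Lemma \ref{lem:relay}(iii), $\langle H_i,H_j\rangle$ exists, and is a polynomial in $(\theta,a)$ with coefficients rational in $\rho$. We claim that it is not identically zero.

\medskip\noindent\emph{At most one outcome.}
If neither node is an outcome, the limit is $\Cov(W_i,W_j\mid W_B)\ne0$. If only $i=Y_t$ is an outcome, take $\theta_t=1$ and $a=Q_t^{-1}\mu_t$. Then $H_i=W_i$, with the same conclusion.

\medskip\noindent\emph{Two outcomes.}
Let $i=Y_s$ and $j=Y_t$, and suppose that the limit is identically zero. Define the matrix $\Gamma(\rho)$, indexed by $z,w\in N$, by
\[
\Gamma_{zw}=\langle\tau_{sz},\tau_{tw}\rangle=\gamma_{sz}\gamma_{tw}C_{zw},\qquad
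C_{zw}=\Cov(\sigma_{sz},\sigma_{tw}\mid W_B)-\chi_{(s,z),(t,w)}.
\]
Comparing coefficients, and using the invertibility of $Q_s$ and $Q_t$, we obtain
\begin{equation}\label{eq:vanish}
\langle O_s,O_t\rangle=\langle O_s,\tau_{tz}\rangle=\langle\tau_{sz},O_t\rangle=0\quad(z\in N),\qquad
a'Q_s'\Gamma Q_ta=0\quad(a\in\R^N).
\end{equation}
The first group of identities gives $\mu_s'\Gamma\mu_t=\Cov(W_{Y_s},W_{Y_t}\mid W_B)\ne0$. So $\Gamma$ is not identically zero, and we can write
\[
\Gamma(\rho)=\rho^d\{\Gamma^*+O(\rho)\},\qquad\Gamma^*\ne0,
\]
for an integer $d\ge0$. Since $Q_s$ and $Q_t$ tend to the identity, the last identity in \eqref{eq:vanish} shows that $\Gamma^*$ is antisymmetric. At $\rho=0$ the matrix $C$ is diagonal. So $d\ge1$ and $\Gamma(0)=0$.

Choose $z\ne w$ with $\Gamma^*_{zw}=-\Gamma^*_{wz}\ne0$. The four constants $\gamma_{sz},\gamma_{tz},\gamma_{sw},\gamma_{tw}$ are then nonzero.

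Suppose that $(s,z)$ or $(t,z)$ is of value type. If $z\in B$, then row $z$ or column $z$ of $C$ vanishes, contrary to the choice of $z$ and $w$. If $z\notin B$, then $C_{zz}(0)=1$, contrary to $\Gamma(0)=0$. So both indices are of error type, and the same argument applies to $w$.

Writing $\hat e_u=\E(e_u\mid W_B)$, we therefore have
\[
C_{uv}=-\Cov(\hat e_u,\hat e_v)\qquad\text{for }u,v\in\{z,w\}.
\]
The diagonal of $\Gamma^*$ is zero, so $C_{zz}$ and $C_{ww}$ are $O(\rho^{d+1})$. By the Cauchy--Schwarz inequality, so is $C_{zw}$. This contradicts $\Gamma^*_{zw}\ne0$, and proves the claim.

\medskip\noindent\emph{Conclusion.}
There are finitely many triples $(i,j,B)$, and each gives a nonzero rational function of $(\rho,\theta,a)$. Choose a point, with $\rho$ small and nonzero, at which none of them vanishes. For sufficiently small $\delta$, the scores are then faithful on $V$.

No outcome is a parent of $A$, since $S$ is a selection set containing no outcome. So for $p\in\pa(A)\setminus B$ we have $\Var(H_p\mid Z_B)\to\Var(W_p\mid W_B)>0$. Together with Lemma \ref{lem:relay}(ii), this verifies the hypotheses of Lemma \ref{lem:treat} for small $\delta$. Add the treatment by that lemma. By \eqref{eq:common}, Lemma \ref{lem:real} then gives (a), with propensity in $[1/2,3/4]$.
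\end{proof}

\end{appendices}
\end{document}
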